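# Optimal Two-Sample Testing for Unequally Sampled Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests for equal mean functions when two samples of time series are recorded with noise at random times, and the number of observations varies arbitrarily between series. Cap every series at $k$ observations, and let $\underline M(k)$ be the smaller of the two resulting sample totals. For means of smoothness $s\ge3/4$, we prove that the smallest uniformly detectable squared $L^2$ distance is, up to constants,
$$\max_{k\ge1}\ \min\{k^{-2s},\ \sqrt k/\underline M(k)\}.$$
This holds at every sample size, with unknown and possibly different covariances and sampling densities in the two samples. The rate can be polynomially faster than the known rate based on the harmonic mean of the numbers of observations. It gives a necessary and sufficient condition for uniform root-$n$ detection. The threshold $3/4$ is sharp: below it, not knowing the covariance can cost a polynomial factor.

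## 1 Introduction

Collections of time series are seldom balanced. A patient registry may hold one measurement for most people and hundreds for a few. Given two such collections, with mean functions $m_X$ and $m_Y$ on $[0,1]$, we consider the problem
$$\mathcal H_0:m_X=m_Y\qquad\text{versus}\qquad\mathcal H_1(\rho):\|m_X-m_Y\|_{L^2}\ge\rho,\tag{1}$$
and ask how small $\rho$ can be.

Bellot and van der Schaar [2] argue that uncertainty in this problem should be handled series by series. Their main theorem describes the asymptotic power of an $L^2$ test along alternatives $n^{-\tau/2}\xi$, with the conclusion that power tends to one for $\tau<1$. There the direction $\xi$ is fixed, consistent estimation of the mean processes is taken as given, and sparsity enters only through a sequence of eigenvalues. We replace this statement by a finite-sample bound that is uniform over directions, explicit in the number of observations of each series, and optimal among all tests.

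The paper makes three contributions.

- We construct a test with finite-sample level and power guarantees under fourth moment conditions (Theorem 1).
- We determine the minimax separation rate for all observation counts when $s\ge3/4$ (Theorem 2), and characterize the counts that allow uniform root-$n$ detection (Corollary 1).
- We show that this rate formula is false for every $s\in[1/4,3/4)$ (Theorem 3).

**Related work.** Local power calculations for functional $L^2$ tests go back at least to [22]. Tests for sparsely observed means are developed in [16, 17, 18, 21], and [19] compares a dense sample with a sparse one. The closest result is due to Mostafaiy and Dawood [14]. For the one-sample problem they obtain the separation rate
$$n^{-1/2}+(nN_H)^{-2s/(4s+1)},\tag{2}$$
where $N_H$ is the harmonic mean of the counts, with a matching lower bound under their conditions. Our rate agrees with (2) for equal counts, is never slower, and can be polynomially faster. For mean estimation, the sparse-to-dense transition is established in [4] and scalar weighting schemes are studied in [23, 24]. A gap between harmonic-mean upper bounds and arithmetic-mean lower bounds is noted in [8]. Finite-sample tests for fully observed vectors with unknown covariance are given in [3].

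Several of our tools are borrowed. We use random-effects weights [12], off-diagonal products for covariance estimation [20], separate folds for nuisance estimates [15], and inner products of independent averages [5, 11]. Random-sign lower bounds come from [1, 10], and their form for unequal variances from [13].

## 2 Preliminaries

**Observation model.** Sample $g\in\{X,Y\}$ contains $n_g$ series, and $n=n_X\wedge n_Y$. We drop $g$ when discussing one sample. Series $i$ has a deterministic number $N_i\ge1$ of observations
$$x_{ij}=m(t_{ij})+U_i(t_{ij})+\epsilon_{ij},\qquad j=1,\dots,N_i.$$
All times, processes and errors are mutually independent. Fix $s,R>0$ and $\kappa\ge1$, and put $r=\lceil s\rceil-1$. The class $\mathcal P$ consists of the laws for which each sample satisfies the following conditions.

- (A1) The derivatives of $m$ of orders $0,\dots,r$ are bounded by $R$, and $|m^{(r)}(t)-m^{(r)}(t')|\le R|t-t'|^{s-r}$.
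- (A2) The times have a common density $p$ on $[0,1]$ with $\kappa^{-1}\le p\le\kappa$.
- (A3) The $U_i$ are identically distributed, jointly measurable and centered, with $\sup_tEU_i(t)^4\le1$. The errors are centered, with $E\epsilon_{ij}^4\le1$.

The densities and the laws of the processes and errors are unknown and may differ between samples. We write $\delta=m_X-m_Y$. The $L^2$, Euclidean and Frobenius norms are $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_F$. Constants $C$ depend only on $(s,R,\kappa)$ unless stated otherwise.

**Covariance operators.** The covariance operator $K_g$ of the processes in sample $g$ has eigenvalues $\lambda_{g1}\ge\lambda_{g2}\ge\dots\ge0$. By (A3) they sum to at most one.

**Capped counts.** For $0<x\le\infty$, with the convention $1/0=\infty$, define
$$M_g(x)=\sum_{i=1}^{n_g}(N_{gi}\wedge x),\qquad \underline M(x)=M_X(x)\wedge M_Y(x).$$

**Separation radius.** Fix $0<\alpha<\beta_0<1$. The radius $\rho_*$ is the infimum of those $\rho$ for which some test has level $\alpha$ on $\mathcal P\cap\mathcal H_0$ and power at least $\beta_0$ throughout $\mathcal P\cap\mathcal H_1(\rho)$. Always $\rho_*\le2R$.

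**Piecewise polynomials.** Divide $[0,1]$ into $D$ equal cells. Let $\phi(t)\in\mathbb R^{(r+1)D}$ list the $L^2$-normalized Legendre polynomials of degree at most $r$ on each cell. Then $|\phi(t)|^2\le CD$. A subscript $c$ denotes the block of a vector or matrix belonging to cell $c$.

## 3 Hypothesis test

In a direction where the trajectories have variance $\lambda$, a series with $N$ observations measures the mean with variance about $\lambda+1/N$. Series should therefore receive nearly equal weights in directions of large variance, and weights proportional to their counts in directions of small variance. Our test learns these directions from the data.

### 3.1 Test statistic

Choose integers $1\le D\le L$. Keep the first $\ell_i=N_i\wedge L$ observations of each series, and put $\eta_g=L/M_g(L)$. If either $\eta_g$ exceeds $1/10$, set $T=0$ and accept.

Otherwise, within each sample, sort the series by decreasing $\ell_i$ and deal them cyclically into folds $I_1,\dots,I_5$, starting with $I_3$. Let $s_f=\sum_{i\in I_f}\ell_i$ be the number of observations in fold $f$.

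**Pilot estimates.** For $f=1,2$, form $\hat G_f=s_f^{-1}\sum_{i\in I_f}\sum_j\phi(t_{ij})\phi(t_{ij})^\top$. Clip its eigenvalues to $[\kappa^{-1},\kappa]$, and let $A_f$ be the inverse of the result. Obtain $\tilde\theta$ by projecting each block of
$$A_2\,s_2^{-1}\sum_{i\in I_2}\sum_j\phi(t_{ij})x_{ij}$$
onto the centered ball of radius $\kappa R/\sqrt D$. For series in the other three folds, put
$$W_{ij}=A_1\phi(t_{ij})\{x_{ij}-\phi(t_{ij})^\top\tilde\theta\},\qquad\bar W_i=\ell_i^{-1}\sum_jW_{ij}.$$

**Covariance estimate.** Let $Q=\sum_{i\in I_3}\ell_i(\ell_i-1)$. If $Q<M(L)$, set $\hat S=0$. Otherwise let $\hat S$ be the positive part of
$$S_0=Q^{-1}\sum_{i\in I_3}\sum_{j\ne j'}W_{ij}W_{ij'}^\top.$$

**Weighted means.** For $\lambda\ge0$ let $v(\lambda)=\{\sum_i(\lambda+1/\ell_i)^{-1}\}^{-1}$, and define $v_f$ in the same way with the sum restricted to $I_f$. For $f=4,5$ and $i\in I_f$, set
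$$w_i(\lambda)=\frac{v_f(\lambda)}{\lambda+1/\ell_i},\qquad\hat\theta_f=\tilde\theta+\sum_{i\in I_f}w_i(\hat S)\bar W_i.$$
Here functions act on a symmetric matrix through its eigenvalues.

The statistic and its estimated error scale are
$$T_0=\langle\hat\theta_{X,4}-\hat\theta_{Y,4},\ \hat\theta_{X,5}-\hat\theta_{Y,5}\rangle,\qquad T=\sqrt{T_0\vee0},$$
$$\hat{\mathcal E}=D^{-2s}+\sum_g\big\{\|v_g(\hat S_g)\|_F+\eta_g^{3/2}\big\}.$$
We reject when $T^2>C_0\hat{\mathcal E}/\alpha$, where $C_0=C_0(s,R,\kappa)$ is the constant in (14) below.

### 3.2 Power function

Let $\beta(P)$ be the probability of rejection under $P$, and define
$$\Gamma_g=\Big\{\sum_{k\le D}M_g(L\wedge\lambda_{gk}^{-1})^{-2}\Big\}^{1/2},\qquad\mathcal E=D^{-2s}+\sum_g\big(\Gamma_g+\eta_g^{3/2}\big).$$
All proofs are in Appendix A.

**Theorem 1.** *For all $s>0$, all counts and all $1\le D\le L$, the test has level $\alpha$ on $\mathcal P\cap\mathcal H_0$. Every $P\in\mathcal P$ satisfies $E(T-\|\delta\|)^2\le C\mathcal E$. If $\delta\ne0$, then*
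$$\beta(P)\ge1-\frac{C\mathcal E}{\alpha\|\delta\|^2}.\tag{3}$$

The bound depends on the true eigenvalues, although the test does not know them. Our main result is that, with $D$ and $L$ chosen from the counts, no test has a better separation rate.

**Theorem 2.** *(a) If $s\ge3/4$, then for all sample sizes and all counts,*
$$\rho_*^2\asymp\varrho^2:=\max_{k\in\mathbb N}\ \min\Big\{k^{-2s},\ \frac{\sqrt k}{\underline M(k)}\Big\}.\tag{4}$$
*The minimax mean squared error for estimating $\|m_X-m_Y\|$ is also of order $\varrho^2$.*

*(b) Restrict $\mathcal P$ by $\lambda_{gk}\le k^{-\gamma}$ for all $g,k$, where $\gamma>1$. If $s\ge\frac34(2\gamma-1)$, then the squared separation radius is of order*
$$\varrho_\gamma^2:=\max_{D\in\mathbb N}\ \min\Big\{D^{-2s},\ \Big(\sum_{k\le D}\underline M(k^\gamma)^{-2}\Big)^{1/2}\Big\}.$$
*The test of Section 3.1 attains both rates. The constants depend only on $(s,R,\kappa,\alpha,\beta_0)$ and, in (b), on $\gamma$.*

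To interpret (4), consider a covariance with $k$ eigenvalues equal to $1/k$. In its eigenspace, observations of a series beyond the $k$th add little information. The problem then has dimension $k$ and effective sample size $\underline M(k)$.

Taking $k=1$ gives $\varrho^2\ge1/n$. The next result says when this order is reached.

**Corollary 1.** *Let $s\ge3/4$. Along any sequence of designs, $\rho_*\asymp n^{-1/2}$ if and only if there is $c_0>0$ such that*
$$\underline M(k)\ge c_0\,n\sqrt k\qquad\text{for all integers }1\le k\le n^{1/(2s)}.$$

The fixed-direction consistency concluded in [2] can be retained in every design, by adding a cumulative statistic of a classical kind [7].

**Proposition 1.** *Let $s\ge1/2$. There is a level-$\alpha$ test that satisfies (3) and has the following further property. Suppose that $m_Y$ satisfies (A1), both samples satisfy (A2) and (A3), and $m_X=m_Y+a_n\xi$ for a fixed nonzero $\xi\in L^2$. Then its power tends to one whenever $n\to\infty$ and $\sqrt n\,a_n\to\infty$.*

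**Remark.** Theorems 1 and 2 also hold for the one-sample null $m_X=0$, on setting $\hat\theta_{Y,f}=0$ and omitting the terms for $Y$. They hold for Sobolev balls of integer order $s$ as well. Indeed, the upper bound uses only boundedness of $m$ and an $L^2$ piecewise polynomial approximation error $O(D^{-s})$, and such a ball contains a class of the form (A1).

## 4 The cost of approximating the covariance

The terms $\eta_g^{3/2}$ in Theorem 1 pay for estimating the weights, and they are the source of the condition $s\ge3/4$. No other test can remove this condition. Give both samples the counts
$$N_i=\lceil n^2/i^2\rceil,\qquad i=1,\dots,n.\tag{5}$$
For $k\le n^2$ we have $\underline M(k)\ge k\lfloor n/\sqrt k\rfloor\ge n\sqrt k/2$. Hence $1/n\le\varrho^2\le2/n$ for every $s\ge1/4$.

**Theorem 3.** *For the counts (5) and $1/4\le s<3/4$, there is $c_0>0$ such that, for all large $n$,*
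$$\rho_*^2\ge c_0\,\frac{n^{-44s/(40s+3)}}{\log n}.$$
*Thus $\rho_*/\varrho$ grows polynomially. This holds even for Gaussian data with uniformly distributed times.*

The loss is due to the unknown covariance. If $p$ and $K$ are known, take $A_1=G^{-1}$, $\tilde\theta=0$ and $\hat S=S$ in the notation of Appendix A.1. The remainder $\zeta$ in that proof then vanishes, so the terms $\eta_g^{3/2}$ can be dropped whenever both $\eta_g\le1/10$. For the counts (5), the choice $D=L=\lceil n^{1/(2s)}\rceil$ then gives root-$n$ detection for every $s>1/4$.

## 5 Examples

In this section both samples have the same counts and $s\ge3/4$.

**Equal counts.** If $N_i=N$, then (4) gives $\rho_*\asymp n^{-1/2}+(nN)^{-2s/(4s+1)}$.

**Harmonic and arithmetic means.** Let $N_A$ be the arithmetic mean of the counts. Using Cauchy–Schwarz for the second inequality,
$$\frac1{nN_A}\le\frac1{\underline M(k)}\le\frac1{nN_H}+\frac1{nk}.$$
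So, up to constants, $\rho_*$ lies between (2) and the same expression with $N_A$ in place of $N_H$.

**Two cohorts.** Suppose $h\le n/2$ series have $n$ observations each and the rest have one. Then $\underline M(k)\asymp n+hk$ for $k\le n$, and
$$\rho_*\asymp\min\{n^{-2s/(4s+1)},\ (nh)^{-1/4}\}.$$
For $s=1$ and $h\asymp n^{4/5}$ the rates compare as follows.

| Data or formula | Rate |
|---|---|
| Sparse cohort alone, optimal rate | $n^{-2/5}$ |
| Dense cohort alone, optimal rate | $n^{-2/5}$ |
| All data, harmonic-mean formula (2) | $n^{-2/5}$ |
| **All data, optimal rate** | $n^{-9/20}$ |
| All data, arithmetic-mean formula (unattainable) | $n^{-1/2}$ |

Together, the cohorts detect polynomially smaller differences than either does alone.

**Heavy-tailed counts.** Under (5), at least half of the series have at most four observations. The harmonic mean is bounded, so (2) is of order $n^{-2s/(4s+1)}$. The optimal rate is $n^{-1/2}$.

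## 6 Conclusions

The power available for comparing two mean functions depends on the whole profile of capped counts. For $s\ge3/4$ we have determined this dependence up to constants, and we have shown that the smoothness threshold cannot be lowered. The test requires $(s,R,\kappa)$ and its critical value is conservative, so we claim optimal rates but not optimal constants. The exact rate for general counts when $s<3/4$ remains open.

## Appendix A: Theoretical results

Symbols introduced within a proof are local to it.

### A.1 Proof of Theorem 1

If some $\eta_g>1/10$, the claims follow from $T=0$, $\|\delta\|\le2R$ and $\mathcal E\ge10^{-3/2}$. Assume otherwise. Steps 1–4 concern one sample. Write $M=M(L)$ and $\pi=\sum_i\ell_i^2/M^2$, so that $\pi\le\eta$ and $D/M\le\eta$.

**Step 1: folds and weights.** Let $\varphi$ be concave and nondecreasing, with $\varphi(0)=0$. Cyclic dealing gives $\sum_{I_f}\varphi(\ell_i)\ge\frac15\sum_i\varphi(\ell_i)-\varphi(L)$. Concavity gives $\sum_i\varphi(\ell_i)\ge\varphi(L)/\eta\ge10\varphi(L)$. Each fold therefore carries at least a tenth of the sum.

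Apply this to $\varphi(\ell)=\ell/(1+\lambda\ell)$. Also, $I_3$ is dealt first, so it carries at least a fifth of $\sum_i\ell_i(\ell_i-1)$. We obtain
$$s_f\ge M/10,\qquad v_f\le10v,\qquad\pi M^2\le5Q+M.\tag{6}$$

The value $v_f(\lambda)$ is the minimum of $\sum_{I_f}u_i^2(\lambda+1/\ell_i)$ subject to $\sum u_i=1$. Hence $v_f$ is concave, and so is $v$. Differentiation gives
$$0\le v'(\lambda)\le v'(0)=\pi,\qquad\sum_{i\in I_f}w_i(\lambda)^2=v_f'(\lambda)\le v_f'(0)\le100\pi.\tag{7}$$
Directly from the definition, $1/M\le v(\lambda)\le2/M(L\wedge\lambda^{-1})$, and $v(a\lambda)\le av(\lambda)$ for $a\ge1$.

**Step 2: pilot estimates.** Let $G=\int\phi\phi^\top p$ and $\theta=G^{-1}\int\phi\,mp$. The matrix $G$ is block diagonal with spectrum in $[\kappa^{-1},\kappa]$. The function $\phi^\top\theta$ is the cellwise $L^2(p)$ projection of $m$. By Taylor's theorem and the contraction property of projections,
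$$\|\phi^\top\theta-m\|\le CD^{-s},\qquad|\theta_c|\le\kappa R/\sqrt D.\tag{8}$$

For each block, $E\|\hat G_{f,c}-G_c\|_F^2\le s_f^{-1}\int|\phi_c|^4p\le C\eta$. Clipping is the Frobenius projection onto a convex set containing $G_c$, so it does not increase this error. Summing over blocks, every fixed vector $u$ satisfies
$$E|(I-A_fG)u|^2\le C\eta|u|^2.\tag{9}$$

Let $h$ be a fixed function bounded by $C$. The vectors $\phi(t_{ij})\{x_{ij}-h(t_{ij})\}$ have covariance at most $CI$. Two distinct such vectors from one series have cross-covariance
$$B=\iint\phi(t)\phi(t')^\top E\{U_i(t)U_i(t')\}\,p(t)p(t')\,dt\,dt'.$$
We have $B=V^*KV$, where $Vu=p\,\phi^\top u$ has operator norm at most $\kappa$. Thus $B\succeq0$, and its $k$th eigenvalue is at most $\kappa^2\lambda_k$.

It follows that $y=s_2^{-1}\sum_{I_2}\sum_j\phi(t_{ij})x_{ij}$ has mean $G\theta$ and total variance at most $C(D/M+\pi)\le C\eta$. Write $A_2y-\theta=A_2(y-G\theta)-(I-A_2G)\theta$ and apply (9). By (8), the blockwise projection does not increase the distance to $\theta$. Therefore
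$$E|\tilde\theta-\theta|^2\le C\eta,\qquad\sup_t|\phi(t)^\top\tilde\theta|\le C.$$

Condition on folds 1 and 2. Each $W_{ij}$ has mean $b=A_1G(\theta-\tilde\theta)$ and covariance at most $CI$. Within a series, the cross-covariance is $S=A_1BA_1$, whose $k$th eigenvalue is at most $\kappa^4\lambda_k$.

Put $\bar\theta=\tilde\theta+b$, so that $\bar\theta-\theta=(I-A_1G)(\tilde\theta-\theta)$. Since $A_1$ and $\tilde\theta$ are independent, (9) gives the second of the unconditional bounds
$$E|b|^2\le C\eta,\qquad E|\bar\theta-\theta|^2\le C\eta^2.\tag{10}$$

**Step 3: the covariance estimate.** Put $\Delta=S-\hat S$. We claim that
$$\pi E\|\Delta\|_F\le C(\eta^{3/2}+1/M).\tag{11}$$
If $Q<M$, then $\pi\le6/M$ by (6) and $\|\Delta\|_F\le\kappa^4$, which proves the claim.

Suppose $Q\ge M$, and condition on folds 1 and 2. Then $S_0$ has mean $S+bb^\top$. For one series with $\ell$ observations,
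$$\Big\|\sum_{j\ne j'}W_jW_{j'}^\top\Big\|_F^2=\sum_{j\ne j'}\sum_{l\ne l'}\langle W_j,W_l\rangle\langle W_{j'},W_{l'}\rangle.$$
Write $t\sim t'$ when two times share a cell. Since $A_1$ is block diagonal, $\langle W_j,W_l\rangle$ vanishes unless $t_j\sim t_l$. Given the times, the residuals have bounded fourth moments. By Hölder's inequality, each summand thus has expectation at most $CD^2P(t_j\sim t_l,\ t_{j'}\sim t_{l'})$.

Given $t_j$ and $t_{j'}$, each of $l,l'$ lying outside $\{j,j'\}$ contributes a factor of at most $\kappa/D$ to this probability. The sum of the probabilities over $l\ne l'$ is therefore at most $(2+\kappa\ell/D)^2$. Since $D,\ell\le L$, the displayed quantity has expectation at most $C\ell(\ell-1)L^2$.

By independence of the series, $E\|S_0-S-bb^\top\|_F^2\le CL^2/Q$. Taking the positive part does not increase the Frobenius distance to $S\succeq0$. With (10), this gives $E\|\Delta\|_F\le C(L/\sqrt Q+\eta)$. Finally, (6) gives $Q\ge\pi M^2/6$, so $\pi L/\sqrt Q\le\eta\sqrt{6\pi}\le\sqrt6\,\eta^{3/2}$. This proves (11).

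**Step 4: weighted means.** Let $\mathcal F$ be generated by folds 1–3 of both samples, and condition on $\mathcal F$. Since $\sum_{I_f}w_i(\hat S)=I$, the vector $\hat\theta_f$ has mean $\bar\theta$. Moreover,
$$\operatorname{Cov}(\bar W_i)\preceq S+CI/\ell_i\preceq C(\hat S+I/\ell_i)+\Delta.$$
Using $\sum_{I_f}w_i(\lambda)^2(\lambda+1/\ell_i)=v_f(\lambda)$ and (6), the covariance $\Sigma_f$ of $\hat\theta_f$ satisfies
$$0\preceq\Sigma_f\preceq Cv(\hat S)+\sum_{i\in I_f}w_i(\hat S)\Delta w_i(\hat S).$$
In an eigenbasis of $\hat S$, the last sum has entries $\Delta_{kl}\sum_iw_i(\hat\lambda_k)w_i(\hat\lambda_l)$. By (7) and Cauchy–Schwarz, their absolute values are at most $100\pi|\Delta_{kl}|$. The Frobenius norm is monotone on positive semidefinite matrices, so
$$\|\Sigma_f\|_F\le C\{\|v(\hat S)\|_F+\pi\|\Delta\|_F\}.\tag{12}$$

The Hoffman–Wielandt inequality [9] bounds the Euclidean distance between the ordered eigenvalues of two symmetric matrices by their Frobenius distance. Since $v$ is $\pi$-Lipschitz,
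$$\|v(\hat S)\|_F\le\|v(S)\|_F+\pi\|\Delta\|_F\le C\Gamma+\pi\|\Delta\|_F.\tag{13}$$
The last inequality uses Step 1 and the eigenvalue bound for $S$. It also uses that a nonincreasing sum of $(r+1)D$ terms is at most $r+1$ times the sum of its first $D$ terms.

**Step 5: the statistic.** Let $z=|\bar\theta_X-\bar\theta_Y|$ and $H=\max_{f=4,5}\|\Sigma_{X,f}+\Sigma_{Y,f}\|_F$. The two factors of $T_0$ are conditionally independent with the same mean, so
$$E\{(T_0-z^2)^2\mid\mathcal F\}\le2Hz^2+H^2.$$
If $z^2\le H$, use $(T-z)^2\le|T_0-z^2|$. Otherwise use $(T-z)^2\le(T_0-z^2)^2/z^2$. In both cases $E\{(T-z)^2\mid\mathcal F\}\le3H$. Together with (8) and (12), this gives
$$E\{(T-\|\delta\|)^2\mid\mathcal F\}\le C(\hat{\mathcal E}+\zeta),\qquad\zeta=\sum_g\big(\pi_g\|\Delta_g\|_F+|\bar\theta_g-\theta_g|^2\big).$$

The deterministic number $e_0=\sum_g\{\eta_g^{3/2}+1/M_g(L)\}$ is at most both $\mathcal E$ and $\hat{\mathcal E}$. By (10) and (11), $E\zeta\le Ce_0$. Since $\hat{\mathcal E}$ is $\mathcal F$-measurable,
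$$E\big\{(T-\|\delta\|)^2/\hat{\mathcal E}\big\}\le C_0.\tag{14}$$
Markov's inequality now gives level $\alpha$.

By (11) and (13), $E\hat{\mathcal E}\le C\mathcal E$, and hence $E(T-\|\delta\|)^2\le C\mathcal E$. If the test accepts, then either $T\le\|\delta\|/2$ or $\hat{\mathcal E}\ge\alpha\|\delta\|^2/(4C_0)$. Markov's inequality for these two events proves (3). ∎

### A.2 A lower bound for each spectrum

**Lemma 1.** *Let $s\ge1/4$. There is $c_0>0$, depending only on $(s,R,\alpha,\beta_0)$, with the following property. Take $g\in\{X,Y\}$, $D\in\mathbb N$, and a nonincreasing nonnegative sequence $(\lambda_k)$ with sum at most one. Even for Gaussian data with uniform times and known covariances whose eigenvalues are at most $\lambda_k$, the squared separation radius is at least*
$$c_0\min\Big\{D^{-2s},\ \Big(\sum_{k\le D}M_g(1/\lambda_k)^{-2}\Big)^{1/2}\Big\}.$$

**Proof.** By [6], there is a compactly supported $C^{r+1}$ function whose normalized dyadic dilates and translates are orthonormal. Choose one of these, $\psi_1$, supported in $[0,1]$. The functions $\psi_{2^j+c}(t)=2^{j/2}\psi_1(2^jt-c)$, for $j\ge0$ and $0\le c<2^j$, are orthonormal. Those with the same $j$ have nonoverlapping supports. Thus every nonincreasing nonnegative sequence $(u_k)$ satisfies
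$$\sum_ku_k\psi_k(t)^2\le C\sum_j2^ju_{2^j}\le C\sum_ku_k.\tag{15}$$

Give the other sample zero mean, zero processes and fixed Gaussian errors. In sample $g$ take uniform times and
$$x_{ij}=\sigma\Big\{\sum_{k\le D}(\vartheta_k+\sqrt{\lambda_k}z_{ik})\psi_k(t_{ij})+e_{ij}\Big\},$$
where the $z_{ik}$ and $e_{ij}$ are independent standard normals. By (15), a small constant $\sigma\in(0,1)$ ensures (A3).

Under the null let $\vartheta=0$. For the alternative, fix a small $\varepsilon>0$ and put
$$v_k=\frac1{M_g(1/\lambda_k)},\quad\Gamma^2=\sum_{k\le D}v_k^2,\quad\rho^2=\varepsilon\min(D^{-2s},\Gamma),\quad b_k=\frac{\rho v_k}\Gamma.$$
Let $\vartheta_k=b_k\omega_k$, with independent uniform signs $\omega_k$. The mean function has norm $\sigma\rho$. Since $b_k$ is nonincreasing, $b_k\le\rho/\sqrt k$. The Hölder norm of the mean is therefore at most
$$C\sum_{2^j\le D}2^{j(s+1/2)}b_{2^j}\le CD^s\rho\le C\sqrt\varepsilon,$$
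so (A1) holds for small $\varepsilon$.

Write $\psi=(\psi_1,\dots,\psi_D)^\top$, and let $\Pi_i$ project onto the coordinates with $N_i\lambda_k\le1$. Consider the experiment that reveals the times and the following variables:

- $\vartheta_k+\sqrt{\lambda_k}z_{ik}$, when $N_i\lambda_k>1$;
- $z_{ik}$, when $N_i\lambda_k\le1$;
- $\psi(t_{ij})^\top\Pi_i\vartheta+e_{ij}$, for all $i,j$.

The original data are a function of these variables, so it suffices to bound the total variation distance in this experiment. Given the times, it is a Gaussian shift with information matrix
$$\mathcal I=\operatorname{diag}\Big(\sum_{i:N_i\lambda_k>1}\lambda_k^{-1}\Big)_{k\le D}+\sum_{i,j}\Pi_i\psi(t_{ij})\psi(t_{ij})^\top\Pi_i.$$
Orthonormality gives $E\mathcal I=\operatorname{diag}(1/v_k)$.

Let $F=\operatorname{diag}(b)\,\mathcal I\operatorname{diag}(b)$. Then $\|EF\|_F=\rho^2/\Gamma\le\varepsilon$, and so $\operatorname{Tr}EF\le\varepsilon\sqrt D$. The independent vectors $y_{ij}=\operatorname{diag}(b)\Pi_i\psi(t_{ij})$ satisfy $|y_{ij}|^2\le C\rho^2$ by (15). Hence
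$$E\|F-EF\|_F^2\le\sum_{i,j}E|y_{ij}|^4\le C\rho^2\operatorname{Tr}EF\le C\varepsilon^2D^{1/2-2s}\le C\varepsilon^2.$$

Given the times, the likelihood ratio of the mixture has null second moment $E\exp(\omega^\top F\omega')$, where $\omega'$ is an independent copy of $\omega$. Since $\cosh x\le e^{x^2/2}$, replacing each sign vector in turn by a standard Gaussian vector can only increase this expectation. When $\|F\|_F^2\le1/2$, it is therefore at most
$$\det(I-F^2)^{-1/2}\le\exp(\|F\|_F^2).$$
In this case the conditional total variation distance is at most $2\|F\|_F$, and the same bound is trivial when $\|F\|_F^2>1/2$. Averaging over the times bounds the distance by $C\varepsilon$. Choose $\varepsilon$ so that $C\varepsilon<\beta_0-\alpha$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

**Part (a).** For each $k$, apply Lemma 1 with $D=k$, with $\lambda_1=\dots=\lambda_k=1/k$ and the remaining $\lambda$'s zero, and with the sample that attains $\underline M(k)$. This gives $\rho_*^2\ge c_0\varrho^2$.

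The upper bounds are trivial if $\varrho=1$. Otherwise let $D=L$ be the largest integer with $D^{-2s}>\varrho^2$. Then $D^{-2s}\le4^s\varrho^2$, and (4) gives $\underline M(k)\ge\sqrt k/\varrho^2$ for all integers $k\le D$. Rounding down, $M_g(x)^{-2}\le2\varrho^4/x$ for real $x\in[1,D]$. Consequently
$$\Gamma_g^2\le2\varrho^4\sum_{k\le D}(\lambda_{gk}+1/D)\le4\varrho^4,\qquad\eta_g^{3/2}\le D^{3/4}\varrho^3\le D^s\varrho^3\le\varrho^2.$$
Thus $\mathcal E\le C\varrho^2$, and Theorem 1 gives the upper bounds for both testing and estimation.

Suppose an estimator of $\|\delta\|$ has maximal mean squared error at most $e^2$. Rejecting when it exceeds $2e$ gives level $1/4$, and power at least $3/4$ for $\|\delta\|\ge4e$. The testing lower bound thus implies the estimation lower bound.

**Part (b).** Let $Z=\sum_kk^{-\gamma}$, and apply Lemma 1 with $\lambda_k=k^{-\gamma}/Z$. The lower bound follows from $M_g(Zx)\le ZM_g(x)$ and $\underline M^{-2}\le M_X^{-2}+M_Y^{-2}$.

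For the upper bound we may assume $\varrho_\gamma<1$. Let $D$ be the largest integer with $D^{-2s}>\varrho_\gamma^2$, and let $L=\lceil D^\gamma\rceil$. Then $D^{-2s}\le4^s\varrho_\gamma^2$ and $\sum_{k\le D}\underline M(k^\gamma)^{-2}\le\varrho_\gamma^4$. The latter bound gives $\Gamma_g\le\varrho_\gamma^2$ and $\underline M(L)\ge\sqrt D/\varrho_\gamma^2$. Hence
$$\eta_g^{3/2}\le CD^{3(2\gamma-1)/4}\varrho_\gamma^3\le C\varrho_\gamma^2,$$
and Theorem 1 applies. ∎

**Corollary 1.** The stated condition makes every term of (4) at most a constant times $1/n$. Conversely, suppose $\varrho^2\le A/n$ with $A\ge1$. Then $\underline M(k)\ge n\sqrt k/A$ for $k=1$ and for every $k<(n/A)^{1/(2s)}$. Monotonicity of $\underline M$ extends this to $k\le n^{1/(2s)}$, with a smaller constant. ∎

### A.4 Proof of Proposition 1

In each sample, let $V_i$ be the set of points of $[0,1]$ whose nearest first observation time is $t_{i1}$. Write $|V_i|$ for its length, and put
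$$\hat F(t)=\sum_ix_{i1}|V_i\cap[0,t]|.$$
Given $t_{i1}$, the probability that $V_i$ extends more than $x$ to a given side is at most $(1-x/\kappa)^{n_g-1}$. Hence $E(|V_i|^2\mid t_{i1})\le C/n_g^2$.

Under (A1) with $s\ge1/2$, we have $|m(t)-m(t')|^2\le R^2|t-t'|$. Given the times, both the variance of $\hat F(t)$ and its squared bias for $\int_0^tm$ are at most $C\sum_i|V_i|^2$. Under the null it follows that $E\|\hat F_X-\hat F_Y\|^2\le C_1/n$.

Reject if $\|\hat F_X-\hat F_Y\|^2>2C_1/(\alpha n)$, or if the test of Section 3.1 rejects at level $\alpha/2$. This test has level $\alpha$ and satisfies (3).

Under the stated alternative, $\hat F_X-\hat F_Y=a_n\mathcal Q\xi+O_P(n^{-1/2})$ in $L^2$, where $\mathcal Qu(t)=\sum_iu(t_{i1})|V_i\cap[0,t]|$ is computed in sample $X$. For Lipschitz $u$, the bias bound shows that $\mathcal Qu\to\int_0^{\cdot}u$ uniformly in probability. Moreover, $E\sup_t|\mathcal Qu(t)|\le C\|u\|_{L^1}$ for every integrable $u$. By approximation, the convergence holds for $u=\xi$. Its limit is nonzero, so $n\|\hat F_X-\hat F_Y\|^2\to\infty$ in probability. ∎

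### A.5 Proof of Theorem 3

We hide the mean in the random inner products between trajectories. For matrices $\Sigma_0,\Sigma_1\succeq I$, bounding the Kullback–Leibler divergence by its symmetrization gives
$$\mathrm{KL}\big(N(0,\Sigma_1),N(0,\Sigma_0)\big)\le\tfrac12\operatorname{Tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le\tfrac12\|\Sigma_1-\Sigma_0\|_F^2.\tag{16}$$
For a small fixed $\varepsilon>0$, set
$$D=\lceil n^{22/(40s+3)}\rceil,\quad h=\lceil n^{4/5}D^{-1/5}\rceil,\quad d=\lceil n^{3/5}D^{1/10}\rceil,\quad\rho=\frac{\varepsilon D^{-s}}{\sqrt{\log n}}.$$
For large $n$ we have $D\le n^2$, $h\le n$, and
$$dh^2+\frac{n^3}{h\sqrt D}+\frac{n^2h}d\le Cn^{11/5}D^{-3/10}\le CD^{4s}=o(\rho^{-4}).\tag{17}$$

**Step 1: two mixtures.** Give sample $Y$ a fixed admissible Gaussian law with mean zero and uniform times. Choose a nonzero smooth function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$. For sample $X$, take uniform times and
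$$x_{ij}=\frac13\Big\{\sum_{c=0}^{D-1}F_{ic}\,\chi(Dt_{ij}-c)+e_{ij}\Big\},\qquad F_{ic}=u\mu_c+\langle q_c,y_i\rangle+z_{ic}.$$
Here $\mu_c,z_{ic},e_{ij}\sim N(0,1)$, $q_c\sim N(0,I_d)$ and $y_i\sim N(0,I_d/d)$ are all independent. Let $P_u$ be the law of the data, for $u\in\{0,\rho\}$.

Given $(q,\mu)$, the trajectories are i.i.d. Gaussian processes with mean $(u/3)\sum_c\mu_c\chi(Dt-c)$. With probability tending to one,
$$\max_c|q_c|^2\le2d,\qquad\max_c|\mu_c|\le3\sqrt{\log n},\qquad\sum_c\mu_c^2\ge D/2.$$
On this event (A3) holds, and so does (A1) if $\varepsilon$ is small. When $u=\rho$, the mean has norm at least $\rho\|\chi\|/(3\sqrt2)$. It therefore suffices to show that the total variation distance between $P_0$ and $P_\rho$ tends to zero.

**Step 2: an intermediate law.** Let $w_i=1\{i\le h\}$ and $\bar y=\sum_{i\le h}y_i$. Choose $\tau\ge0$ with $2\tau+\tau^2h=\rho^2$, and put $y_i'=y_i+\tau w_i\bar y$. Let $P'$ be the law of the data when $u=0$ and $y_i'$ replaces $y_i$.

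The $d$ vectors $(\sqrt d\,y'_{ik})_{i\le n}$, $k\le d$, are independent centered Gaussians with covariance $(I+\tau ww^\top)^2=I+\rho^2ww^\top$. By data processing and (16),
$$\mathrm{KL}(P',P_0)\le\tfrac12\rho^4dh^2.\tag{18}$$

**Step 3: comparison with the alternative.** The times and $(y_i)$ have the same law in the constructions of $P'$ and $P_\rho$, so we condition on them. Let $O_c$ be the set of series observed in cell $c$. The data are a function of the errors and the vectors $(F_{ic})_{i\in O_c}$.

Under both laws these vectors are independent over $c$, centered and Gaussian, with covariance at least $I$. The two covariances differ in entry $(i,l)$ by
$$\Delta_{il}=\rho^2-\tau w_i\langle\bar y,y_l\rangle-\tau w_l\langle\bar y,y_i\rangle-\tau^2w_iw_l|\bar y|^2.$$
Its mean is $\rho^2(1-w_iw_l)$. Since $\operatorname{Var}\langle\bar y,y_i\rangle\le2h/d$ and $\operatorname{Var}|\bar y|^2=2h^2/d$, its standard deviation is at most $\rho^2\sqrt{2h/d}$. Thus
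$$E\Delta_{il}^2\le\rho^4\{(1-w_i)+(1-w_l)+2h/d\}.$$

Let $\nu_{il}$ be the number of cells in which both $i$ and $l$ are observed, and put $\ell_i=N_i\wedge D$. Then $\nu_{ii}\le\ell_i$, and $E\nu_{il}\le\ell_i\ell_l/D$ for $i\ne l$. The times are independent of $(y_i)$, so convexity of the divergence and (16) give
$$\mathrm{KL}(P_\rho,P')\le\frac12\sum_{i,l}E\nu_{il}\,E\Delta_{il}^2\le\rho^4\Big(1+\frac{M(D)}D\Big)\Big(\sum_{i>h}\ell_i+\frac hdM(D)\Big).$$
The counts (5) satisfy $\sum_{i>j}N_i\le2n^2/j$. Taking $j=\lceil n/\sqrt D\rceil$ gives $M(D)\le Dj+2n^2/j\le4n\sqrt D$. Therefore
$$\mathrm{KL}(P_\rho,P')\le C\rho^4\Big(\frac{n^3}{h\sqrt D}+\frac{n^2h}d\Big).\tag{19}$$

By (17), both (18) and (19) tend to zero. Pinsker's inequality and the triangle inequality show that the total variation distance between $P_0$ and $P_\rho$ tends to zero. Since $\rho^2\asymp n^{-44s/(40s+3)}/\log n$, the theorem follows. ∎
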